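\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Generic Rigidity of Nonlinear Singular Values for Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral centrality measures summarize a network by an eigenvalue and an eigenvector, and very different networks can share their linear eigenvalues. The node and edge centrality of Tudisco and Higham is instead a nonlinear singular value problem which, for power nonlinearities, depends on two exponents. We show that this problem is rigid. For any two weighted hypergraphs, and all exponents outside finitely many curves, positive solutions with the same singular value have the same distribution of scores, and matching these scores gives a fractional isomorphism. Three consequences follow. For almost every $p>q>1$, the $\ell^p\to\ell^q$ norm of the incidence matrix, a single real number, classifies all unweighted hypergraphs up to fractional isomorphism. Arbitrarily far beyond the Perron--Frobenius threshold, at generic exponents, the dominant centrality is still unique on every connected hypergraph whose nodes are separated by colour refinement. For almost all large comparable exponents, one singular value identifies up to isomorphism each connected unweighted hypergraph with bounded degrees of at least three, bounded hyperedge sizes of at least two, and large girth. The proofs rest on Ax's transcendence theorem. Examples show that genericity cannot be dropped.
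\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvalues and eigenvectors are standard summaries of a network, and it is an old problem to decide how much of the network they retain. In the linear setting much can be lost. Almost every tree shares its whole spectrum with another tree \cite{Schwenk}, and eigenvector centrality can tie nodes that play different structural roles \cite{RombachPorter,SmithWebb}. Given one eigenvalue of a centrality model, we may ask three questions:
\begin{enumerate}
\item Does it determine the scores? If so, the dominant centrality is well defined even when the model has many solutions.
\item Does it determine everything that can be learned by repeatedly aggregating over neighbours? This information is the fractional isomorphism class of the network.
\item Does it determine the network itself?
\end{enumerate}

We study these questions for the hypergraph centrality of Tudisco and Higham \cite{TH}, in which nodes and hyperedges reinforce each other through four nonlinear functions. For homogeneous functions whose degrees have product $\rho<1$, or $\rho=1$ on a connected hypergraph, they derive uniqueness and convergence from multihomogeneous Perron--Frobenius theory \cite{GTH}. They observe that different nonlinearities give very different scores, and ask for an analytical account of their effect.

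With power nonlinearities the model is the singular value problem behind the $\ell^p\to\ell^q$ norm of a nonnegative matrix, and $\rho\le1$ means $p\ge q$. Work on this norm has concentrated on computing it \cite{Boyd,BV,PS}. For $p<q$, uniqueness is known under a condition on the Birkhoff contraction ratio \cite{GHT}, which no incidence matrix with a zero entry satisfies. Finiteness of the spectrum of the related graph $p$-Laplacian is studied in \cite{Colbrook}.

Fractional isomorphism has been characterized through doubly stochastic matrices and colour refinement \cite{Tinhofer,RSU,GKMS}, and through homomorphism counts from trees and hypertrees \cite{Dvorak,DGR,Boker}. Standard spectral centralities cannot see more than colour refinement does \cite{NeSt}. Scalar message passing networks of finite depth with generic parameters see exactly as much \cite{Amir,BKR}. Those results are proved one layer at a time. The method does not apply to an eigenvector, which has no first layer, and in which differences present at every finite depth may disappear.

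Our main result, Theorem~\ref{thm:main}, says that for power nonlinearities with generic exponents a singular value determines the distribution of the scores and the pattern of incidences between them. Only the two exponents are generic. The hypergraph and its weights are arbitrary, and $\rho$ may lie on either side of $1$. We then answer the three questions.

Theorem~\ref{thm:norm} shows that two nonnegative matrices without zero rows or columns have the same $\ell^p\to\ell^q$ norms for all $p>q>1$ exactly when they are fractionally isomorphic, and that one generic norm is enough. Theorem~\ref{thm:unique} gives generic versions of the uniqueness and convergence theorems of \cite{TH} for connected hypergraphs and $\rho>1$: the dominant solution is unique if colour refinement separates the nodes, and the alternating power method converges linearly to some solution. Theorem~\ref{thm:iso} shows that, for almost all large comparable exponents, a singular value identifies the hypergraph itself in a broad class of bounded degree and large girth. The three specific models tested in \cite{TH} lie outside these results, and we show that Theorem~\ref{thm:main} fails for each.

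The statements and examples are in the \textit{Results and Discussion} section \S\ref{sec:results}. The theorems are proved in the \textit{Methods} section \S\ref{sec:methods}.

\section{Results and Discussion}\label{sec:results}

\subsection{Notation and Motivation}\label{sec:notation}

Let $H=(V,E)$ be a hypergraph with $n$ nodes, $m$ hyperedges and $n\times m$ incidence matrix $B$. Positive node weights $\nu(i)$ and hyperedge weights $w(e)$ are stored in diagonal matrices $N$ and $W$. We allow $B$ to be any nonnegative real matrix, and we always assume that it has no zero row or column. We call $H$ \emph{unweighted} if $B$ is binary and all weights equal $1$. Nodes and hyperedges together are the \emph{elements} of $H$. The \emph{incidence graph} joins $i$ to $e$ when $B_{ie}>0$, and $H$ is connected if this graph is.

The centrality model of \cite{TH} asks for positive vectors $\bx,\by$ and positive scalars $\lambda,\mu$ with
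\begin{equation}\label{eq:TH}
\lambda\bx=g\big(BWf(\by)\big),\qquad \mu\by=\psi\big(B^\top N\varphi(\bx)\big),
\end{equation}
where functions act entrywise. A homogeneous function of one positive variable is a multiple of a power, so we let $f,g,\varphi,\psi$ be powers with positive exponents $\alpha,\beta,\gamma,\delta$. Put
\[
r=\beta\gamma,\qquad s=\alpha\delta,\qquad \rho=rs .
\]
If $\rho\ne1$, then $\bx^\gamma$ and $\by^\alpha$ have unique positive multiples $\bu$ and $\bv$ that satisfy
\begin{equation}\label{eq:uv}
\bu=(BW\bv)^{r},\qquad \bv=(B^\top N\bu)^{s}.
\end{equation}
This change of variables preserves rankings. From now on a \emph{solution} is an entrywise positive solution of \eqref{eq:uv}, and its entries are the \emph{scores}.

Set $p=1+1/r$ and $q=1+s$, so that $\rho<1$ exactly when $p>q$. Write $\|\bu\|_{p,\nu}^p=\sum_i\nu(i)|u_i|^p$, define $\|\cdot\|_{q,w}$ likewise, and let
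\[
\mathcal R(\bu)=\frac{\|B^\top N\bu\|_{q,w}}{\|\bu\|_{p,\nu}},\qquad \|H\|_{p\to q}=\max_{\bu\neq0}\mathcal R(\bu).
\]
For unit weights, $\|H\|_{p\to q}$ is the usual $\ell^p\to\ell^q$ norm of $B^\top$. The \emph{singular value} of a solution is $\sigma=\mathcal R(\bu)$. By \eqref{eq:uv},
\begin{equation}\label{eq:Lambda}
\sigma=\Lambda^{1/q-1/p},\qquad\text{where}\quad \Lambda=\bu^\top NBW\bv=\|\bu\|_{p,\nu}^p=\|B^\top N\bu\|_{q,w}^q .
\end{equation}
For $\rho<1$ there is exactly one solution, and its singular value is $\|H\|_{p\to q}$. For $\rho>1$ there may be many. If $H$ is connected, the largest singular value is again $\|H\|_{p\to q}$, and we call the solutions attaining it \emph{dominant}. These classical facts are recalled in Lemma~\ref{lem:classical}.

In the logarithmic variable $\bz=(\log\bu,\log\bv)$, indexed by the elements of $H$, the equations read
\begin{equation}\label{eq:z}
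\bz=\Phi(\bz),\qquad \Phi(\bz)_a=r_a\log\sum_bM_{ab}\exp(z_b),\qquad M=\begin{pmatrix}0&BW\\ B^\top N&0\end{pmatrix},
\end{equation}
with $r_a=r$ for nodes and $r_a=s$ for hyperedges. A solution is \emph{nondegenerate} if $I-D\Phi(\bz)$ is invertible.

\subsection{Equitable partitions and fractional isomorphism}\label{sec:equitable}

We consider partitions of the elements in which no class contains both a node and a hyperedge. Such a partition is \emph{equitable} if, for every class $C$, the sum $\sum_{b\in C}M_{ab}$ depends only on the class of $a$. \emph{Colour refinement} starts from $\{V,E\}$ and splits classes according to these sums until nothing changes. Its final classes are called \emph{colours}. They form an equitable partition, and every equitable partition refines it.

A partition of the disjoint union $H\sqcup H'$ is \emph{balanced} if each class has the same total weight in $H$ as in $H'$. The two hypergraphs are \emph{fractionally isomorphic} if $H\sqcup H'$ has a balanced equitable partition. For unit weights this is the standard notion, and it says that colour refinement does not distinguish them \cite{RSU,GKMS,Boker}.

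The \emph{tie partition} of a solution groups nodes with equal scores, and hyperedges with equal scores. A solution on $H$ and a solution on $H'$ together form a solution on $H\sqcup H'$, so they have a \emph{joint tie partition}.

\subsection{A singular value determines the scores}\label{sec:main}

Call a set of pairs $(r,s)\in(0,\infty)^2$ \emph{thin} if it lies in a finite union of points and analytic arcs. Thin sets have measure zero. A statement holds \emph{for generic exponents} if it holds outside a thin set. This set may depend on the hypergraphs involved, and we always include the curve $rs=1$ in it.

\begin{theorem}\label{thm:main}
Let $H$ and $H'$ be weighted hypergraphs, possibly equal. For generic exponents the following hold.
\begin{enumerate}[label=(\roman*)]
\item $H$ has finitely many solutions. Each is nondegenerate and has an equitable tie partition.
\item A solution on $H$ and a solution on $H'$ have the same singular value if and only if their joint tie partition is equitable and balanced. In that case $H$ and $H'$ are fractionally isomorphic.
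\end{enumerate}
\end{theorem}

For unit weights, part (ii) says that equality of two real numbers forces the two lists of node scores to agree up to order, and likewise for the hyperedges.

To prove this we regard the scores as functions of $(r,s)$. We use Ax's theorem \cite{Ax} to show that distinct monomials in the scores are linearly independent. This gives (i), and it shows that $\Lambda$ determines the products $u_iv_e$ over incident pairs. The remaining task is to recover the two factors from each product. Here the independence of $r$ and $s$ is essential: on the line $r=s$, every hypergraph has the same singular values as its dual.

\subsection{The Perron--Frobenius range: a complete invariant}\label{sec:norm}

For $\rho<1$ the solution is unique, and Theorem~\ref{thm:main} leads to an exact description of what the norm knows.

\begin{theorem}\label{thm:norm}
\leavevmode
\begin{enumerate}[label=(\roman*)]
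\item If $H$ and $H'$ are fractionally isomorphic, then $\|H\|_{p\to q}=\|H'\|_{p\to q}$ for all $p>q>1$. If they are not, then the two norms differ for generic exponents with $p>q$.
\item Almost every pair $p>q>1$ has the following property: any two unweighted hypergraphs, of any sizes, have the same $p\to q$ norm if and only if they are fractionally isomorphic.
\item Fix $n$ and $m$. For almost every list of $2nm+1$ pairs $p>q>1$, any two nonnegative $n\times m$ matrices without zero rows or columns have the same norms at these pairs if and only if they are fractionally isomorphic.
\end{enumerate}
\end{theorem}

Colour refinement identifies every tree and almost every graph up to isomorphism \cite{Tinhofer,BES}. So, for a pair as in (ii), each of these graphs is determined by one singular value. This contrasts with Schwenk's theorem on the full linear spectrum of trees \cite{Schwenk}.

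\subsection{Uniqueness and computation beyond the threshold}\label{sec:unique}

We next take $H'=H$. Two nodes are \emph{twins} if their rows of $B$ are equal. Consider Boyd's alternating power method \cite{Boyd},
\begin{equation}\label{eq:power}
\bu^{(k+1)}=T(\bu^{(k)}),\qquad T(\bu)=\frac{\big(BW(B^\top N\bu)^s\big)^r}{\big\|\big(BW(B^\top N\bu)^s\big)^r\big\|_{p,\nu}} .
\end{equation}

\begin{theorem}\label{thm:unique}
Let $H$ be a connected weighted hypergraph. For generic exponents, with no upper bound on $\rho$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Two solutions with the same singular value give the same total weight to each score within each colour.
\item If any two nodes of the same colour are twins, then distinct solutions have distinct singular values. In particular, the dominant solution is unique.
\item From every positive starting vector, \eqref{eq:power} converges to the normalized node vector of a solution. The error after $k$ steps is $O(c^k)$ for some $c<1$.
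\end{enumerate}
\end{theorem}

The limit in (iii) need not be dominant. Some asymmetry is needed in (ii). For $B=\begin{psmallmatrix}2&1\\1&2\end{psmallmatrix}$ the norm is at least $2$, while the constant vector has $\mathcal R=3\cdot2^{1/q-1/p}$, which tends to $3/2$ as $r,s\to\infty$. For large exponents the dominant solutions therefore come in mirror pairs.

\subsection{Identifying a hypergraph up to isomorphism}\label{sec:iso}

All $d$-regular graphs on $n$ nodes are fractionally isomorphic, so for $\rho<1$ they have the same singular value. For large $\rho$ there are solutions that concentrate on prescribed sets of nodes, and their singular values see much more.

\begin{theorem}\label{thm:iso}
For every $\Delta\ge3$ there are $g_0,r_0=O(\log\Delta)$ such that almost every pair with $r,s\ge r_0$ and $1/2\le r/s\le2$ has the following property. Let $H$ be a connected unweighted hypergraph of either of these kinds:
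\begin{enumerate}[label=(\alph*)]
\item its node degrees lie in $[3,\Delta]$, its hyperedge sizes lie in $[2,\Delta]$, and its incidence graph has girth at least $g_0$;
\item it is obtained from a simple graph with $m_0$ edges and degrees in $[3,\Delta]$ by replacing every edge with a path of length $2m_0+3$.
\end{enumerate}
Then $H$ has a solution without ties, and every unweighted hypergraph that has a solution with the same singular value is isomorphic to $H$.
\end{theorem}

The exponents do not depend on the size of $H$. Case (a) includes all connected regular graphs of degree at least three and large girth. Case (b) applies to subdivisions of the cubic graphs of Cai, F\"urer and Immerman \cite{CFI}, the standard hard instances for the higher-dimensional versions of colour refinement.

\subsection{Illustrative examples: exceptional exponents}\label{sec:examples}

\paragraph{The ``linear'' and ``max'' models.}
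These models of \cite{TH} have $(r,s)=(1,1)$ and $(10,1/10)$. Rigidity fails along the whole curve $rs=1$, for a single graph $G$.

Take two triangles with one common node, subdivide all six edges, and join a new apex to the four original nodes of degree two. Give the subdivision nodes height $h=0$, the five original nodes height $1$, and the apex height $2$. Each edge joins consecutive heights. If a node has $d^+$ neighbours above it and $d^-$ below it, then $2d^++d^-=4$. Let $u_i=2^{rh(i)}$ and $v_e=2^{h(e)}$, where $h(e)$ is the height of the lower end of $e$. For $rs=1$,
\[
(B^\top\bu)^s=(1+2^r)^s\,\bv,\qquad (B\bv)^r=2^r\bu .
\]
So $(\bu,\bv)$ gives the centrality of \eqref{eq:TH}, which is unique by \cite{TH}. It ties the nodes of height $1$, although one has degree four and the others have degree three. Moreover $\|G\|_{p\to p}^p=2(1+2^r)^s$. The same calculation applies to $K_{2,4}$. Thus $G$ and two disjoint copies of $K_{2,4}$ have $12$ nodes, $16$ edges and equal $p\to p$ norms for every $p>1$, but are not fractionally isomorphic.

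\paragraph{The ``log-exp'' model.}
Take $f=\mathrm{id}$, $\varphi=\log$, $\psi=\exp$ and $g(t)=t^\beta$. On uniform hypergraphs this gives the tensor centralities of \cite{Benson}. Consider the six hyperedges
\[
\{o,a_k,b_k\}\quad(k=1,\dots,4),\qquad\{b_1,b_2,c\},\qquad\{b_3,b_4,c\}.
\]
The node degrees $d_i$ have product $8$ in every hyperedge. Hence $x_i=d_i^\beta$, with $\by$ constant, solves \eqref{eq:TH} for every $\beta>0$. All hyperedges are tied, although some have degrees $(4,1,2)$ and others $(2,2,2)$. The tie partition is never equitable.

\paragraph{Rational exponents.}
Let $s=a/b$ with positive integers $a,b$, and let $n>2^a$ be a multiple of $2^{b+1}$. Let $H$ be a $2^a$-regular graph on $n$ nodes, and let $H'$ partition $n$ nodes into hyperedges of size $2^{b+1}$. In both, $\sum_{e\ni i}|e|^s=2^{a+s}$ at every node. For each $r\neq1/s$ they therefore have solutions with the same constant vector $\bu$, and so with the same singular value. The null set excluded in Theorem~\ref{thm:norm}(ii) is thus dense.

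\section{Conclusion}\label{sec:conclusion}

With generic power nonlinearities, a singular value of the node and edge model determines the distribution of its scores. Below the Perron--Frobenius threshold it is a complete invariant for fractional isomorphism. Above the threshold, the dominant centrality remains unique on connected hypergraphs whose nodes are separated by colour refinement, and the hypergraphs of Theorem~\ref{thm:iso} are identified outright. On the threshold itself, rigidity can fail for every exponent.

These results concern exact values. We give no lower bound on the gap between distinct singular values, so we make no claim about the numerical precision needed to separate them. We also do not know whether the full set of singular values at large generic exponents determines every connected unweighted hypergraph.

\section{Methods}\label{sec:methods}

We first recall some classical facts, then establish the independence statement on which everything rests, and finally prove the four theorems in order.

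\subsection{Classical facts}

The following lemma is standard \cite{Boyd,GTH,TH}. Let $\Sigma=\{\bu\ge0:\|\bu\|_{p,\nu}=1\}$. The map $T$ of \eqref{eq:power} is a continuous self-map of $\Sigma$.

\begin{lemma}\label{lem:classical}
Let $\rho\neq1$.
\begin{enumerate}[label=(\alph*)]
\item On $\Sigma$ we have $\mathcal R(T(\bu))\ge\mathcal R(\bu)$, with equality only if $T(\bu)=\bu$. If $H$ is connected, the fixed points of $T$ are the normalized node vectors of the solutions, and $\|H\|_{p\to q}$ is the largest singular value.
\item If $\rho<1$, there is exactly one solution. It is constant on the classes of every equitable partition, and its singular value is $\|H\|_{p\to q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bv=(B^\top N\bu)^s$ and $q'=q/(q-1)$. H\"older's inequality gives
\[
\mathcal R(\bu)\|\bv\|_{q',w}=\bu^\top NBW\bv\le T(\bu)^\top NBW\bv\le\mathcal R(T(\bu))\|\bv\|_{q',w},
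\]
and the first inequality is strict unless $T(\bu)=\bu$. If a fixed point is positive at a node, then it is positive at all nodes sharing a hyperedge with that node. So it is a rescaled solution on a union of components, extended by zero. Since $B\ge0$, the maximum of $\mathcal R$ is attained on $\Sigma$, and hence at a fixed point. This proves (a).

For $\rho<1$, the map $\Phi\circ\Phi$ is a contraction with constant $\rho$ in the maximum norm. So $\Phi$ has a unique fixed point, which is the limit of its iterates from $\bz=0$. These iterates are constant on the classes of any equitable partition. Finally, $\Lambda$ is additive over components and $1/q-1/p>0$. By \eqref{eq:Lambda}, the best fixed point of $T$ uses all components.
\end{proof}

We also use o-minimality. A set is \emph{definable} if it is definable, with real parameters, in the structure $\RR_{\mathrm{an},\exp}$. This includes every set described by finitely many equations and inequalities built from polynomials, $\exp$ and $\log$, using Boolean operations and real quantifiers. The structure is o-minimal and has analytic cell decomposition \cite{Wilkie,DM}. We need three standard consequences \cite{Dries}.
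\begin{itemize}
\item[O1.] A definable subset of $\RR^k$ with empty interior is a finite union of analytic cells of dimension less than $k$. In particular it has measure zero, and for $k=2$ it is thin. A discrete definable set is finite.
\item[O2.] If $X\subset\RR^2\times\RR^k$ is definable and its projection to $\RR^2$ has nonempty interior, then $X$ contains the graph of an analytic map on an open disc.
\item[O3.] If $X\subset\RR^j\times\RR^k$ is definable and its fibres over $\RR^j$ have dimension at most $d$, then $X$ and all its projections have dimension at most $j+d$.
\end{itemize}

\subsection{Independence of the scores}

Fix an open disc $\Omega\subset(0,\infty)^2$ with coordinates $(r,s)$. We work in the field of fractions of the real analytic functions on $\Omega$. It contains $\KK=\QQ(r,s)$ and $\FF=\RR(r,s)$.

Ax's theorem \cite[Theorem 3]{Ax} states, in this setting, that if analytic functions $\chi_1,\dots,\chi_b$ are linearly independent over $\QQ$ modulo constants, then
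\[
\td_\RR\RR\big(\chi_1,\dots,\chi_b,\exp\chi_1,\dots,\exp\chi_b\big)\ge b+\rank\frac{\partial(\chi_1,\dots,\chi_b)}{\partial(r,s)} .
\]
The next lemma is the function field form of an inequality of Bays, Kirby and Wilkie \cite[Theorem 1.3]{BKW}, and the proof follows theirs.

\begin{lemma}\label{lem:BKW}
Let $h$ be a finite list of analytic functions on $\Omega$, and let $\dim_\QQ h$ and $\dim_\KK h$ be the dimensions of its spans over $\QQ$ and $\KK$. Then
\[
\td_\FF\FF(\exp h)\ge\dim_\QQ h-\dim_\KK h .
\]
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_a$ be a basis of the constant functions in the $\QQ$-span of $h$. Extend it by $\chi=(\chi_1,\dots,\chi_b)$ to a basis of that span. Choose reals $\kappa_1,\kappa_2$ such that $\chi,\kappa_1r,\kappa_2s$ are independent over $\QQ$ modulo constants. Each choice excludes only countably many values. The Jacobian of this list has rank two, so Ax's theorem gives transcendence degree at least $b+4$. Removing $\exp(\kappa_1r)$ and $\exp(\kappa_2s)$ and passing to the base field $\FF$ leaves
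\[
\td_\FF\FF(\chi,\exp\chi)\ge b .
\]
The constants $c_j$ are independent over $\KK$, as one sees by clearing denominators and comparing coefficients of monomials in $r,s$. They extend to a $\KK$-basis of the span of $h$ by $\dim_\KK h-a$ of the $\chi_j$. Hence $\td_\FF\FF(\chi)\le\dim_\KK h-a$, and so $\td_\FF\FF(\exp\chi)\ge a+b-\dim_\KK h$. Each $\exp\chi_j$ is algebraic over $\FF(\exp h)$, which completes the proof.
\end{proof}

A \emph{branch} is an analytic map $\bz$ on $\Omega$ that solves \eqref{eq:z} at every point. Given a branch, let $Z$ be the $\QQ$-span of the functions $z_a$, and let $\LL=\RR(\exp\zeta:\zeta\in Z)$. Equation \eqref{eq:z} says that
\begin{equation}\label{eq:S}
\exp(z_a/r_a)=\sum_bM_{ab}\exp(z_b)\in\LL .
\end{equation}

\begin{lemma}\label{lem:branch}
Every branch has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The functions $\exp\zeta$, for $\zeta\in Z$, are linearly independent over $\FF$.
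\item If $\zeta\in Z$ and both $\exp(\zeta/r)$ and $\exp(\zeta/s)$ lie in $\LL$, then $\zeta/r\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a basis $\zeta_1,\dots,\zeta_d$ of $Z$ among the $z_a$. The field $\LL$ is algebraic over $\RR(\exp\zeta_1,\dots,\exp\zeta_d)$. By \eqref{eq:S} there are $t_j\in\{1/r,1/s\}$ with $\exp(t_j\zeta_j)\in\LL$. Let $h$ consist of the $2d$ functions $\zeta_j$ and $t_j\zeta_j$, and put
\[
\mathcal A=\Big\{a\in\QQ^d:\sum_ja_jt_j\zeta_j\in Z\Big\},\qquad \ell=\dim\mathcal A .
\]
Then $\dim_\QQ h=2d-\ell$. Each $a\in\mathcal A$ gives a relation $\sum_j(a_jt_j-b_j)\zeta_j=0$ with rational $b_j$. Let $R$ be the $\ell\times d$ matrix over $\KK$ whose rows are these relations, for $a$ in a basis of $\mathcal A$. The $\KK$-span of $h$ is that of the $\zeta_j$, so $\dim_\KK h\le d-\rank R$.

Substitute $1/r=1/s=t$ in $R$. The coefficient of $t$ is the matrix of the chosen basis of $\mathcal A$, which has rank $\ell$. Thus some $\ell\times\ell$ minor of $R$ is nonzero, and $\rank R=\ell$. Lemma~\ref{lem:BKW} now gives
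\[
\td_\FF\FF(\exp\zeta_1,\dots,\exp\zeta_d)\ge(2d-\ell)-(d-\ell)=d .
\]
So the $\exp\zeta_j$ are algebraically independent over $\FF$. Finitely many distinct functions $\exp\zeta$ are distinct Laurent monomials in $\exp(\zeta_1/k),\dots,\exp(\zeta_d/k)$ for a suitable integer $k$. They are therefore linearly independent.

(b) We may assume $\zeta\ne0$. Take $\zeta_1=\zeta$ and $t_1=1/r$, and complete $\zeta_1$ to a basis of $Z$ using some of the $z_a$, with $t_j$ as before. We repeat the count with one extra function, $\zeta_1/s$, added to $h$. Now
\[
\mathcal A=\Big\{(a_0,\dots,a_d)\in\QQ^{d+1}:a_0\zeta_1/s+\sum_{j\ge1}a_jt_j\zeta_j\in Z\Big\},\qquad\ell=\dim\mathcal A,
\]
and $\dim_\QQ h=2d+1-\ell$. The relation matrix $R$ is again $\ell\times d$, with rows
\[
\big(a_0/s+a_1/r-b_1,\ a_2t_2-b_2,\ \dots,\ a_dt_d-b_d\big).
\]
All of $\exp h$ lies in $\LL$, so Lemma~\ref{lem:BKW} gives $d\ge(2d+1-\ell)-(d-\rank R)$. That is, $\rank R<\ell$.

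Fix $c\in\{1,2\}$ and substitute $1/r=t$ and $1/s=ct$. Every $\ell\times\ell$ minor of $R$ vanishes, and hence so does its coefficient of $t^\ell$. It follows that the rational rows
\[
(ca_0+a_1,\ c_2a_2,\ \dots,\ c_da_d),\qquad c_j\in\{1,c\},
\]
are linearly dependent. So some nonzero vector of $\mathcal A$ has $a_1=-ca_0$ and $a_2=\dots=a_d=0$. This means that $\zeta/s-c\,\zeta/r\in Z$. Subtracting the cases $c=1$ and $c=2$ gives $\zeta/r\in Z$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the assertions along a branch and then pass to individual solutions. Call a point of $\Omega$ \emph{typical} if no nonzero member of $Z$ vanishes there. Since $Z$ is countable, almost every point is typical. At a typical point, two elements of the same type are tied exactly when their functions $z_a$ coincide. We label each tie class by this common function, writing $\xi$ for node classes and $\eta$ for hyperedge classes.

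\smallskip\noindent\emph{Step 1: ties are equitable.}
If $a$ and $a'$ lie in one class, then \eqref{eq:S} gives $\sum_b(M_{ab}-M_{a'b})\exp(z_b)=0$. By Lemma~\ref{lem:branch}(a), the sum of $M_{ab}-M_{a'b}$ over each class is zero. So the tie partition is equitable at typical points, and we may define
\[
P(\xi,\eta)=\sum_{e:\,z_e=\eta}B_{ie}w(e)\quad(z_i=\xi),\qquad
Q(\eta,\xi)=\sum_{i:\,z_i=\xi}B_{ie}\nu(i)\quad(z_e=\eta).
\]

\smallskip\noindent\emph{Step 2: nondegeneracy.}
Multiply row $a$ of $I-D\Phi(\bz)$ by $S_a=\sum_bM_{ab}\exp(z_b)$. The resulting matrix has entries $S_aI_{ab}-r_aM_{ab}\exp(z_b)$. Its determinant expands as a finite sum $\sum_{\zeta\in Z}c_\zeta(r,s)\exp\zeta$ with real polynomials $c_\zeta$, and
\[
\sum_\zeta c_\zeta(0,0)\exp\zeta=\prod_aS_a\neq0 .
\]
So the $c_\zeta$ are not all zero. By Lemma~\ref{lem:branch}(a) the determinant is a nonzero analytic function, and the branch is nondegenerate almost everywhere.

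\smallskip\noindent\emph{Step 3: equal singular values force balance.}
Consider a branch on $H\sqcup H'$ along which the values $\Lambda$ and $\Lambda'$ of \eqref{eq:Lambda} agree. Let $\epsilon_a=1$ on $H$ and $\epsilon_a=-1$ on $H'$, and define the imbalances
\[
D_V(\xi)=\sum_{z_i=\xi}\epsilon_i\nu(i),\qquad D_E(\eta)=\sum_{z_e=\eta}\epsilon_ew(e),\qquad
D(\xi,\eta)=\sum_{z_i=\xi,\ z_e=\eta}\epsilon_i\nu(i)B_{ie}w(e).
\]
Since $\epsilon_i=\epsilon_e$ whenever $B_{ie}>0$, Step 1 gives
\begin{equation}\label{eq:D}
D(\xi,\eta)=D_V(\xi)P(\xi,\eta)=D_E(\eta)Q(\eta,\xi).
\end{equation}
The assumption $\Lambda=\Lambda'$ reads
\begin{equation}\label{eq:zero}
\sum_{\xi,\eta}D(\xi,\eta)\exp(\xi+\eta)=0 .
\end{equation}

Suppose that $D$ is not identically zero, and fix a typical point $\theta$. Among the pairs with $D(\xi,\eta)\ne0$, choose one that maximizes $(\xi+\eta)(\theta)$. By \eqref{eq:zero} and Lemma~\ref{lem:branch}(a), there is a different pair $(\xi',\eta')$ with $D(\xi',\eta')\neq0$ and $\xi'+\eta'=\xi+\eta$. Put
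\[
\zeta=\xi-\xi'=\eta'-\eta\ne0 .
\]
After exchanging the two pairs if necessary, $\zeta(\theta)>0$.

Because $\zeta$ is a difference of node functions, \eqref{eq:S} gives $\exp(\zeta/r)\in\LL$. Because it is also a difference of hyperedge functions, $\exp(\zeta/s)\in\LL$. Lemma~\ref{lem:branch}(b) yields $\zeta/r\in Z$. Now \eqref{eq:S}, applied to $\xi=\xi'+\zeta$, gives
\[
\sum_\omega P(\xi,\omega)\exp\omega=\sum_\omega P(\xi',\omega)\exp(\omega+\zeta/r),
\]
where $\omega$ runs over the hyperedge classes. All exponents lie in $Z$, so we may compare coefficients. By \eqref{eq:D}, $P(\xi',\eta')>0$. Hence $\eta''=\eta'+\zeta/r$ is a hyperedge class with $P(\xi,\eta'')>0$. Also by \eqref{eq:D}, $D_V(\xi)\neq0$, and therefore $D(\xi,\eta'')\ne0$. But
\[
\xi+\eta''=\xi+\eta+(1+1/r)\,\zeta
\]
is larger than $\xi+\eta$ at $\theta$, contrary to the choice of $(\xi,\eta)$.

Thus $D=0$. Since $B$ has no zero row or column, \eqref{eq:D} gives $D_V=0$ and $D_E=0$. The joint tie partition is balanced at typical points.

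\smallskip\noindent\emph{Step 4: from branches to all solutions.}
Let $X$ be the set of triples $(r,s,\bz)$ such that $\bz$ solves \eqref{eq:z} on $H$ and is degenerate or has a tie partition that is not equitable. There are finitely many partitions, so $X$ is definable. If its projection to the $(r,s)$ plane had nonempty interior, O2 would give a branch contained in $X$. This contradicts Steps 1 and 2. By O1 the projection is thin. Outside it every solution is nondegenerate and hence isolated, so there are finitely many by O1. This proves (i).

Likewise, the solutions on $H\sqcup H'$ with $\Lambda=\Lambda'$ and an unbalanced tie partition form a definable set. By Step 3 it contains no branch, so its projection is thin. Together with (i) for $H\sqcup H'$, this proves the forward implication in (ii), since $\sigma$ determines $\Lambda$ when $\rho\ne1$. The converse follows from $\Lambda=\sum_i\nu(i)u_i^p$.
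\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $p>q$, and suppose that $H\sqcup H'$ has a balanced equitable partition. By Lemma~\ref{lem:classical}(b), the solution on $H\sqcup H'$ is constant on its classes. So $\Lambda=\Lambda'$ and the norms agree. The second half of (i) follows from Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:classical}(b). There are countably many pairs of unweighted hypergraphs, which gives (ii).

For (iii) we use the dimension count behind the finite witness theorems of \cite{Sontag,Amir}. Let $k=2nm+1$. Consider the tuples consisting of two matrices that are not fractionally isomorphic and $k$ pairs $p>q>1$ at which their norms agree. They form a definable set. By (i), its fibre over each pair of matrices has dimension at most $k$. By O3, its projection to the $2k$-dimensional space of lists has dimension at most $2nm+k<2k$, and so has measure zero.
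\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $(\bu,\bv)$ and $(\bu',\bv')$ have the same singular value. By Theorem~\ref{thm:main}, their joint tie partition on $H\sqcup H$ is balanced and equitable. It therefore refines the colours of $H\sqcup H$, each of which consists of the two copies of a colour of $H$. This proves (i). In particular, for every node $i$ there is a node $j$ of the same colour with $u'_j=u_i$. Under the hypothesis of (ii), rows $i$ and $j$ of $B$ are equal, so $u'_i=u'_j=u_i$. Hence $\bu'=\bu$ and $\bv'=\bv$.

For (iii), the values $\mathcal R(\bu^{(k)})$ are nondecreasing by Lemma~\ref{lem:classical}(a), so every accumulation point of the iterates is a fixed point of $T$. By compactness, $\bu^{(k+1)}-\bu^{(k)}\to0$. There are finitely many fixed points by Theorem~\ref{thm:main}(i), so the sequence converges to one of them. Let $(\bu,\bv)$ be the corresponding solution.

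Let $\Pi_{ie}=\nu(i)u_iB_{ie}w(e)v_e$, and let $D_1$ and $D_2$ be the diagonal matrices of row and column sums of $\Pi$. In the coordinates $\log\bu$, taken modulo constant vectors, the derivative $J$ of $T$ at the limit is induced by $\rho D_1^{-1}\Pi D_2^{-1}\Pi^\top$. This matrix is similar to a positive semidefinite one. It does not have the eigenvalue $1$, since
\[
\det\big(I-\rho D_1^{-1}\Pi D_2^{-1}\Pi^\top\big)=\det\big(I-D\Phi(\bz)\big)\ne0 .
\]
Split the error as $\omega_-+\omega_+$ according to the eigenvalues below and above $1$. For suitable norms and some $\varepsilon>0$, we have $|J\omega_-|\le(1-2\varepsilon)|\omega_-|$ and $|J\omega_+|\ge(1+2\varepsilon)|\omega_+|$. From some step on, both components of the nonlinear remainder are at most $\varepsilon\max(|\omega_-|,|\omega_+|)$. If $|\omega_+|>|\omega_-|$ at such a step, then this inequality persists and $|\omega_+|$ grows by a factor of at least $1+\varepsilon$ at each later step, contradicting convergence. So $|\omega_+|\le|\omega_-|$ at all these steps, and each of them multiplies $|\omega_-|$ by at most $1-\varepsilon$.
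\end{proof}

For the last theorem we construct solutions concentrated on a set $S$ of \emph{marked} nodes. The idea is that of the anti-continuum limit for lattice oscillators \cite{MA}. Let $d_c$ be the degree of node $c$, and let $E(S)$ be the set of hyperedges that meet $S$.

\begin{lemma}\label{lem:bumps}
There is $r_0=O(\log\Delta)$ with the following property. Let $H$ be connected and unweighted, with degrees and hyperedge sizes at most $\Delta$. Let $S\ne\emptyset$ be a set of nodes such that each $e\in E(S)$ contains exactly one marked node $c(e)$, and
\begin{equation}\label{eq:sparse}
\sum_{e\in E(S):\,i\in e}\frac1{d_{c(e)}}\le\frac23\qquad\text{for every node }i\notin S .
\end{equation}
If $r,s\ge r_0$ and $1/2\le r/s\le2$, then there is a solution with $S=\{i:u_i\ge1/2\}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(20\Delta s)$. Choose $r_0=O(\log\Delta)$, at least $2$, so that throughout the stated range
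\[
0.9^{\min(r,s)}\le\varepsilon\qquad\text{and}\qquad(1.2\Delta)^{-r/(\rho-1)}\ge1/2 .
\]
Consider the box in which $u_c\in[1/2,1]$ for $c\in S$, $v_e\in[0,1.2/d_{c(e)}]$ for $e\in E(S)$, and all other coordinates lie in $[0,\varepsilon]$. On this box define
\[
h_e=\Big(\frac{(B^\top\bu)_e}{u_{c(e)}}\Big)^s\quad(e\in E(S)),\qquad\kappa_c=\sum_{e\ni c}h_e\quad(c\in S).
\]
Then $1\le h_e\le(1+2\Delta\varepsilon)^s<1.2$, and so $d_c\le\kappa_c\le1.2\Delta$. Define a continuous map by
\begin{align*}
u_c&\mapsto\kappa_c^{-r/(\rho-1)}&&(c\in S),& v_e&\mapsto h_e\,\kappa_{c(e)}^{-\rho/(\rho-1)}&&(e\in E(S)),\\
u_i&\mapsto(B\bv)_i^r&&(i\notin S),& v_e&\mapsto(B^\top\bu)_e^s&&(e\notin E(S)).
\end{align*}
The coordinates in the first line stay in their intervals, by the bounds on $h_e$ and $\kappa_c$. In the second line, \eqref{eq:sparse} gives $(B\bv)_i\le0.8+\Delta\varepsilon\le0.9$, and $(B^\top\bu)_e\le\Delta\varepsilon\le0.9$. So the box is mapped into itself, and Brouwer's theorem gives a fixed point.

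At this point, for $c\in S$ and $e\ni c$,
\[
v_e=h_eu_c^s=(B^\top\bu)_e^s,\qquad(B\bv)_c^r=\big(\kappa_c^{-1/(\rho-1)}\big)^r=u_c .
\]
So \eqref{eq:uv} holds. The fixed point is nonzero and $H$ is connected, so it is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
There are countably many pairs of unweighted hypergraphs, so almost every $(r,s)$ satisfies Theorem~\ref{thm:main} for all of them. Fix such a pair in the range of Lemma~\ref{lem:bumps}. It suffices to find a set $S$ as in that lemma with the following property:
\begin{equation}\label{eq:rigid}
\text{every equitable partition in which $S$ is a union of classes consists of singletons.}
\end{equation}
Indeed, the solution given by Lemma~\ref{lem:bumps} then has no ties, by Theorem~\ref{thm:main}(i). Suppose that an unweighted $H'$ has a solution with the same singular value. By balance, each class of the joint tie partition contains one element of $H$ and one of $H'$. By equitability, the resulting bijection preserves incidence.

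\smallskip\noindent\emph{Case (a).}
Distances are measured in the incidence graph. Let $L\ge1$ be an integer to be chosen, and put $g_0=24L+14$, so that every ball of radius $12L+6$ is a tree.

Pick a node $o$, two hyperedges containing it, and further nodes $c_1,c_2$, one in each. Let $C\supseteq\{c_1,c_2\}$ be a maximal set of nodes in which every pair other than $\{c_1,c_2\}$ is at distance at least $6$. Every element is within distance $5$ of $C$. Let $S$ contain $c_1$ and $c_2$, and contain each other member of $C$ independently with probability $1/2$.

For every outcome, no hyperedge contains two marked nodes. The node $o$ is unmarked and lies in exactly two hyperedges of $E(S)$, while every other unmarked node lies in at most one. Since all degrees are at least three, \eqref{eq:sparse} holds.

For adjacent elements $t,a$, let $Y_j(t,a)$ be the set of endpoints of the nonbacktracking walks of length $j$ that begin $t,a$. For $1\le k\le L$ put
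\[
X_k(t,a)=\bigcup_{j=12k-4}^{12k+6}Y_j(t,a).
\]
Such a walk has at least two continuations at each node and at least one at each hyperedge, so $|Y_{12k+1}(t,a)|\ge64^k$. Each element of this set is within distance $5$ of a member of $C$, which lies in $X_k(t,a)$. A ball of radius $5$ has at most $\Delta^6$ elements. Hence $X_k(t,a)$ contains at least $64^k\Delta^{-6}-2$ members of $C\setminus\{c_1,c_2\}$.

A sum of $j$ independent fair bits takes any given value with probability at most $2/\sqrt{j+2}$. So $|S\cap X_k(t,a)|$ takes any given value with probability at most $2\Delta^38^{-k}$. For distinct neighbours $a,b$ of $t$, consider the event
\[
|S\cap X_k(t,a)|=|S\cap X_k(t,b)|\qquad\text{for all }k=1,\dots,L .
\]
The $2L$ sets involved are disjoint, so its probability is at most $(2\Delta^3)^L8^{-L(L+1)/2}$. It shares random bits with at most $\Delta^{24L+15}$ such events, counting itself. For a suitable $L=O(\log\Delta)$, the product of these two bounds is less than $1/3$. By the Lov\'asz local lemma \cite[Chapter 5]{AS}, we may fix $S$ so that none of the events occurs.

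Now take an equitable partition in which $S$ is a union of classes. Let $n_j(t,a)$ count the nonbacktracking walks of length $j$ that begin $t,a$ and end in $S$. Then $n_1(t,a)$ indicates whether $a\in S$, and
\[
n_{j+1}(t,a)=\sum_{b\text{ adjacent to }a}n_j(a,b)-n_j(a,t).
\]
By induction, $n_j(t,a)$ depends only on the classes of $t$ and $a$. The same is then true of $|S\cap X_k(t,a)|$. By the choice of $S$, distinct neighbours of any element lie in distinct classes.

The set $E(S)$ is a union of classes, and $o$ is the only unmarked node in two of its hyperedges. So $\{o\}$ is a class. If $\{t\}$ is a class and $a$ is adjacent to $t$, then every member of the class of $a$ is adjacent to $t$, so this class is $\{a\}$. Connectedness gives \eqref{eq:rigid}.

\smallskip\noindent\emph{Case (b).}
Distances are now measured in the graph $H$. Let $\ell=2m_0+3$. For $k=1,\dots,m_0$, mark the node of the $k$th path at distance $k+1$ from one of its ends. Marked nodes have degree two and are at distance at least five from each other, so Lemma~\ref{lem:bumps} applies.

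In an equitable partition, the distance to any union of node classes is constant on each node class. The original nodes are those of degree at least three, so they form a union of classes. The marked nodes are at distinct distances from this set. If $S$ is a union of classes, each marked node is therefore a class by itself.

The ends of the $k$th path are the only original nodes within distance $\ell$ of its marked node, and their distances $k+1$ and $\ell-k-1$ differ. So they are singleton classes too. Each inner node of a path is determined by its distances to the two ends, and each edge by its two nodes. This proves \eqref{eq:rigid}.
\end{proof}

\end{document}
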